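# Characterizing Exact Gradient Reduction for Gaussian Processes via Constant Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) observed with gradients at $m$ inputs in $d$ dimensions can sometimes discard all but $m^2$ directional derivatives without changing its prediction at a target. Seung and Katzfuss proved this for elliptical stationary kernels and built the TERA method on it. We determine every kernel and noise model for which their reduction is exact. The correlation must be radial for a Euclidean, spherical, or hyperbolic distance whose shortest paths are straight segments, and the noise must match that geometry. These conditions are also sufficient. The proof needs only one continuous mean-square derivative. Stationarity is neither necessary nor sufficient: the reduction is exact for the ReLU network kernel, yet it can lose all information for a stationary kernel. The classification is stable, in that a small loss forces a smooth correlation to be locally close to a radial one, with constants independent of $d$. We also classify, locally, the kernels that become exact when $r$ further derivatives are kept at each input.

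## 1 Introduction

Gradient observations make GP surrogates more accurate, but each one adds $d$ rows to the covariance matrix. Seung and Katzfuss [1] found that most of these rows can be irrelevant to a given prediction. For kernels of the form $\kappa((x-x')^\top\Lambda(x-x'))$, it suffices to keep the derivatives along the differences between the target and the $m$ conditioning inputs. Within a Vecchia approximation [6], this gives their method TERA a cost of $O(dm^2+m^6)$ per target.

The retained statistic is built from the inputs and gradients alone, so it can be used with any kernel. We ask for which GPs it loses nothing. The answer determines how far the model can be changed, for example to allow nonstationarity, before the reduction becomes an approximation.

Exactness turns out to force symmetry. With one neighbor, it requires the derivatives transverse to a line to be independent of the process on that line. A line can then be rotated about any of its points without changing the law of the process along it. We show that only three geometries permit this.

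Our contributions are as follows.

- We classify all kernels and noise covariances for which the reduction is exact (Proposition 1). Beyond the known elliptical family, there are spherical, hyperbolic, and projectively warped Euclidean families, all with arbitrary variance functions. For nondegenerate processes, exactness at any one conditioning size $m<d$ forces the same list (Proposition 2).
- We prove a stability bound whose constants do not depend on the input dimension (Proposition 3).
- We show that a larger budget of $m(m+r)$ derivatives locally admits exactly the correlations that depend on one such distance and $r$ features of each input (Proposition 4).

## 2 Related Work

**Gradient reduction.** Seung and Katzfuss [1] prove exactness for elliptical kernels with exact or metric-matched gradients, and they leave other noise models open. Their later method [2] keeps two directions per gradient. It comes with an exactness criterion for a given conditioning set, within the same kernel class. Benning and Döring [5] split derivatives along and across the span of the inputs to analyze optimizers on rotation-invariant GPs. These works assume a symmetry and deduce a reduction. We prove the converse, and our sufficiency arguments adapt the orthogonal splitting of [1, 5].

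**Structured kernels.** De Roos et al. [3] and Ament and Gomes [4] accelerate linear algebra with full gradients for isotropic, dot-product, and composite kernels. Such structure does not imply that any observations can be discarded. Ma [13] derives elliptical covariances from smoothness requirements, which is a different characterization from ours.

**Metrics with straight geodesics.** Beltrami [7] showed that a Riemannian metric with straight geodesics has constant curvature. Hartman and Wintner extended this to continuous metrics (see [8]), and Verpoort [10] gave an infinitesimal version. The matrix field $S$ in our proofs, its polynomial form, and the conserved quantities (10) are classical in this subject; see Eastwood and Matveev [9], who follow Sinjukov and Mikeš. The metric induced by a GP is standard [11], and kernels that depend only on its distance correspond to helical immersions [12]. Our contribution is to derive these structures from a conditional independence, to recover the whole kernel and the noise, and to make the conclusion quantitative uniformly in $d$.

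## 3 Preliminaries

### 3.1 Observation Model and Reduced Gradients

Let $\mathcal D\subset\mathbb R^d$ be open and convex with $d\ge2$, and let $f$ be a centered GP on $\mathcal D$ with kernel $k$. We call $f$ a $C^K$ process if $x\mapsto f(x)$ is a $C^K$ map into $L^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. For matrices, $\|\cdot\|$ is the operator norm.

Throughout, $f$ is $C^1$ and the vector $(f(x),\nabla f(x))$ has nonsingular covariance at each $x$. We observe

$$(y_j,g_j)=(f(x_j),\nabla f(x_j))+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,N(x_j)).$$

The errors are independent of each other and of $f$. The matrix $N(x)\succeq0$ is continuous in $x$ and otherwise arbitrary.

For distinct inputs $x_\star,x_1,\dots,x_m$, stack the observations as $y_c$ and $g_c$. The reduced gradient of [1] is

$$q_c=(D^\top g_1,\dots,D^\top g_m)\in\mathbb R^{m^2},\qquad D=[x_1-x_\star,\dots,x_m-x_\star].$$

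The reduction is *exact* at this configuration if

$$p(f(x_\star)\mid y_c,g_c)=p(f(x_\star)\mid y_c,q_c).$$

By Gaussianity, this holds if and only if $\mathbb E[f(x_\star)\mid y_c,g_c]$ lies in the linear span of $(y_c,q_c)$.

### 3.2 Standardization and the Correlation Metric

Define

$$a(x)=k(x,x)^{1/2},\qquad h=f/a,\qquad \rho(x,x')=\langle h(x),h(x')\rangle,\qquad G(x)=\operatorname{Cov}(\nabla h(x))\succ0,$$

and write $|v|_x^2=v^\top G(x)v$. Since $h$ has unit variance, $h(x)$ and $\nabla h(x)$ are independent.

The standardized data $\bar y=y/a$ and $\bar g=(g-y\nabla\log a)/a$ are noisy observations of $(h,\nabla h)$. This transformation preserves the spans of both $(y_c,g_c)$ and $(y_c,q_c)$, so it preserves exactness. We call the noise *matched* if the error covariance of $(\bar y,\bar g)$ is

$$\bar N(x)=\operatorname{diag}\big(\alpha(x),\ \beta(x)G(x)\big)$$

for scalars $\alpha(x),\beta(x)\ge0$. Noise-free observations are matched.

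### 3.3 Model Distances

Let $\hat x=(1,x^\top)^\top$. Choose $\chi\in\{1,0,-1\}$ and an invertible $(d+1)\times(d+1)$ matrix $T$. Write $T\hat x=(\zeta_0,\zeta)\in\mathbb R\times\mathbb R^d$, and suppose that $n(x)^2=\zeta_0^2+\chi|\zeta|^2$ is positive on $\mathcal D$. The central projection $\pi(x)=T\hat x/n(x)$ maps $\mathcal D$ into a sphere, plane, or hyperboloid with metric $\chi\,d\zeta_0^2+|d\zeta|^2$.

A *model distance* $\delta(x,x')$ is the distance between $\pi(x)$ and $\pi(x')$ in that space. These are the classical Cayley–Klein distances.

| Geometry | $\chi$ | Distance |
|---|---|---|
| Spherical | $1$ | $\cos\delta=(\zeta_0\zeta_0'+\zeta^\top\zeta')/(nn')$ |
| Euclidean | $0$ | $\delta=\lvert\zeta/\zeta_0-\zeta'/\zeta_0'\rvert$ |
| Hyperbolic | $-1$ | $\cosh\delta=(\zeta_0\zeta_0'-\zeta^\top\zeta')/(nn')$ |

Straight segments are the shortest paths of $\delta$. If $G_\delta$ is its metric tensor and $v=x'-x\neq0$, then

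$$\nabla_x\delta(x,x')=-G_\delta(x)v\big/\sqrt{v^\top G_\delta(x)v}.\tag{1}$$

We call $\rho$ *radial* for $\delta$ if it is constant on each connected component of each level set of $\delta$ in $\mathcal D\times\mathcal D$. Equivalently, $d\rho$ is a multiple of $d\delta$ at every pair $x\ne x'$.

If $\pi(\mathcal D)$ is a ball, an open hemisphere, or the whole space, then radial simply means $\rho=\phi(\delta)$ for some function $\phi$, because the level sets are connected. Indeed, slide any pair along its geodesic until its midpoint is closest to the center. Then move the midpoint perpendicularly to the center, and rotate about the center. None of these moves increases the larger of the two distances to the center.

## 4 Methods

### 4.1 Classification of Exact Reductions

We begin with one noise-free neighbor. Proofs are given in Appendix A. For a neighbor $x$ and a target $x'=x+v$, the fraction of prior variance lost by the reduction is

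$$\mathcal L(x,x')=\operatorname{Var}\big(h(x')\mid h(x),v^\top\nabla h(x)\big)-\operatorname{Var}\big(h(x')\mid h(x),\nabla h(x)\big).$$

**Lemma 1 (Loss with one neighbor).** *Let $w(x,x')=G(x)^{-1}\nabla_x\rho(x,x')$. Then $|w|_x\le1$ and*

$$\mathcal L(x,x')=\min_{\lambda\in\mathbb R}|w-\lambda v|_x^2 .$$

Zero loss therefore means that the weight on the gradient is parallel to the line to the target. This condition alone determines the geometry.

**Proposition 1 (Classification).** *The following are equivalent.*

- *(a) The reduction is exact for every $m$ and every configuration.*
- *(b) The reduction is exact for every configuration with $m=1$.*
- *(c) The correlation $\rho$ is radial for a model distance, and the noise is matched.*

**Corollary 1 (Kernels on the whole space).** *For $\mathcal D=\mathbb R^d$, the reduction is always exact if and only if the noise is matched and*

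$$k(x,x')=a(x)a(x')\,\kappa\big((x-x')^\top\Lambda(x-x')\big)\tag{2}$$

*or*

$$k(x,x')=a(x)a(x')\,\kappa\!\left(\frac{\hat x^\top M\hat x'}{\sqrt{(\hat x^\top M\hat x)(\hat x'^\top M\hat x')}}\right)\tag{3}$$

*for some function $\kappa$ and some positive definite $\Lambda$ or $M$.*

In practice $m$ is fixed, at about 20 in [1], and the inputs are in general position. Asking for exactness only in this setting does not enlarge the class.

**Proposition 2 (One conditioning size suffices).** *Suppose the values and partial derivatives of $f$ at any finite set of distinct inputs are linearly independent. If, for a single $m$ with $1\le m<d$, the reduction is exact at Lebesgue-almost every configuration, then (a)–(c) hold.*

The range of $m$ is sharp. For $m\ge d$, the statistic $q_c$ determines $g_c$ at almost every configuration.

**Direct construction.** The new families have the same cost as the elliptical one. On the affine hull of a configuration, $\delta$ is determined by the $m+1$ numbers $\zeta_0$ and the Gram matrix of the $m+1$ vectors $\zeta$. The standardized reduced covariances are thus derivatives of a kernel in $m$ variables, and matched noise only rescales diagonal blocks. With the vectors $T\hat x_j$ and the standardized data stored, each target costs $O(dm^2+m^6)$.

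### 4.2 Dimension-Free Stability

A kernel could conceivably be far from our list and still lose almost nothing, especially when $d$ is large. The next result rules this out locally.

**Proposition 3 (Stability).** *For each integer $K\ge3$ and each $L\ge1$, there are $C,r_0>0$, independent of $d$, with the following property. Suppose $\mathcal D$ contains the closed unit ball, $f$ is $C^K$, and*

$$L^{-1}\le\|\partial_uh(x)\|\le L,\qquad\|\partial_u^Kh(x)\|\le L,\qquad \mathcal L(x,x')\le\varepsilon^2$$

*for all unit vectors $u$ and all $x,x'$ in that ball. Then there are a model distance $\delta$ on $\{|x|<r_0\}$ and a function $\phi$ such that*

$$|\rho(x,x')-\phi(\delta(x,x'))|\le C\varepsilon^{1-2/K}\qquad\text{for }|x|,|x'|<r_0 .$$

The derivative bounds involve one direction at a time. For a stationary kernel, they are bounds on one-dimensional spectral moments.

### 4.3 Reductions with Additional Directions

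Write $x=(t,z)\in\mathbb R^r\times\mathbb R^{d-r}$ with $d-r\ge2$. The coordinates $t$ might represent time or simulator fidelity. The *enlarged reduction* keeps $q_c$ together with $\nabla_tf(x_j)$ for every $j$, for a total of $m(m+r)$ derivatives.

**Proposition 4 (Additional directions).** *Let $f$ be $C^2$, let $N=0$, and fix $o\in\mathcal D$. The following are equivalent.*

- *(a) In some neighborhood of $o$, the enlarged reduction is exact for every $m$ and every configuration.*
- *(b) In some neighborhood of $o$, it is exact for every configuration with $m=1$.*
- *(c) In some neighborhood of $o$,*
$$\rho(x,x')=\Phi\big(u(x),u(x'),\delta(z,z')\big)$$
*for a function $\Phi$, a model distance $\delta$ in $z$, and a $C^1$ map $u$ into $\mathbb R^r$ with $\partial u/\partial t$ invertible.*

The features $u$ may depend on all $d$ coordinates. For example, on the half-space $x^{(1)}>0$, use the coordinates $t=x^{(1)}$ and $z=(x^{(2)},\dots,x^{(d)})/x^{(1)}$. The retained directions then form the linear span of the inputs. Every rotation-invariant kernel satisfies (c), with $u(x)=|x|$ and a spherical $\delta$. Proposition 4 thus gives a local converse to the splitting used in [5].

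## 5 Examples

### 5.1 Stationary Kernels and Standard Noise

**Only elliptical stationary kernels are exact.** For a stationary kernel on $\mathbb R^d$, the matrix $G$ is constant. By Lemma 1, exactness makes $\rho$ constant on the ellipsoids $\{v^\top Gv=s\}$, so $\rho=\kappa(v^\top Gv)$. A product of one-dimensional kernels then satisfies $\kappa(s+s')=\kappa(s)\kappa(s')$, which forces the squared exponential (cf. [15]). In particular, tensor-product Matérn kernels are not exact.

**A stationary kernel can lose everything.** Take $k(x,x')=\frac14\sum_{i=1}^4\cos(x^{(i)}-x'^{(i)})$, one neighbor at $0$, and $x_\star=\frac\pi2(1,1,1,3)$. The partial derivatives $\partial_if(0)$ are independent, have equal variance, and satisfy

$$f(x_\star)=(\partial_1+\partial_2+\partial_3-\partial_4)f(0),\qquad q_c\propto(\partial_1+\partial_2+\partial_3+3\partial_4)f(0).$$

The full gradient determines the target, while $(f(0),q_c)$ is independent of it.

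**Independent coordinate noise forces isotropy.** Let $\mathcal D=\mathbb R^d$ and $N=\operatorname{diag}(\sigma_y^2,\sigma_g^2I)$ with both variances positive. The off-diagonal block of $\bar N$ is $-\sigma_y^2a^{-2}\nabla\log a$. Matching therefore makes $a$ constant and $G(x)$ a multiple of $I$, and identity (10) makes that multiple constant. Under this noise model, the reduction is always exact if and only if $k=\kappa(|x-x'|^2)$.

### 5.2 Network and Dot-Product Kernels

**The ReLU network kernel is exact.** The arc-cosine kernel $\mathbb E[(\vartheta^\top\hat x)_+(\vartheta^\top\hat x')_+]$ with $\vartheta\sim\mathcal N(0,M)$ has the form (3) [14]. Its process is $C^1$ but not $C^2$, so the weak smoothness assumption in Proposition 1 matters here.

**Three dot-product families are exact.** Let $k=F(x^\top x')$ on a ball about $0$, with $F$ analytic and $F(0),F'(0)>0$. Put $\ell=\log F$, $s=|x|^2$, and $t=x^\top x'$. Near the origin,

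$$\nabla_x\rho=\rho\,[\ell'(t)x'-\ell'(s)x],\qquad G(x)=\ell'(s)I+\ell''(s)xx^\top .$$

For linearly independent $x,x'$, zero loss is equivalent to $\ell'(t)[\ell'(s)-\ell''(s)(t-s)]=\ell'(s)^2$. Hence $1/\ell'$ is affine, and $F(t)$ is proportional to

$$(1+bt)^p,\qquad e^{bt},\qquad\text{or}\qquad(1-bt)^{-p},\qquad b,p>0 .$$

The correlations are $\cos^p\delta$, $e^{-\delta^2/2}$, and $\cosh^{-p}\delta$, one for each geometry.

### 5.3 Discussion and Limitations

Our results concern exactness over all, or almost all, designs. A kernel outside the list may still lose little on a particular design. It may also admit an exact reduction along other directions, such as differences of warped inputs.

Propositions 3 and 4 are local and assume noise-free data. Proposition 3 uses the worst-case loss with one neighbor, and we do not know whether its exponent can be raised to one. We have not tested the predictive accuracy of the curved families on data.

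## 6 Conclusions

Reducing gradients to derivatives along input differences is exact precisely for radial correlations in the three constant-curvature geometries, with matched noise. This identifies the full range of models in which TERA's reduction adds no error to the Vecchia approximation. The range includes nonstationary kernels at the same computational cost, and the restriction is locally stable uniformly in the dimension.

# Appendix

## A Proofs for Section 4

By Section 3.2, we may take $a=1$, so that $f=h$ and $N=\bar N$. We write $\mathbb B(o,R)$ for an open Euclidean ball. For vectors in $\mathbb R^d$, the symbol $\perp$ denotes Euclidean orthogonality.

### A.1 Proof of Lemma 1

The full conditional mean of $h(x')$ is $\rho\,h(x)+w^\top\nabla h(x)$. Its variance is $\rho^2+|w|_x^2\le1$. The loss is the squared $L^2$ distance from this mean to the span of $h(x)$ and $v^\top\nabla h(x)$. Since $h(x)$ is independent of $\nabla h(x)$, that squared distance is $\min_\lambda|w-\lambda v|_x^2$. ∎

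### A.2 Two Lemmas on Matrix Fields

Let $\mathcal S$ be the linear space of symmetric matrix fields

$$S(x)=A+bx^\top+xb^\top+\gamma\,xx^\top .$$

This space is invariant under translation and rescaling of $x$. For $S\in\mathcal S$, the number $\xi^\top S(x)\xi$ depends on $x$ only through $\xi^\top x$. The first lemma is classical (see [9, Section 5]), and we prove it in our coordinates.

**Lemma 2 (Model metrics).** *If $S\in\mathcal S$ is positive definite on a convex open set, then $S^{-1}/\det S$ is a constant multiple of $G_\delta$ for a model distance $\delta$ on that set.*

*Proof.* Put

$$Q=\begin{pmatrix}\gamma&-b^\top\\-b&A\end{pmatrix},\qquad U=\begin{pmatrix}1&0\\-x&I\end{pmatrix}.$$

Then $S(x)$ is the lower right block of $UQU^\top$. Thus $Q$ is positive definite on a hyperplane, and $TQT^\top=E:=\operatorname{diag}(\chi,I)$ for some invertible $T$ and some $\chi\in\{1,0,-1\}$. The top left entry of the adjugate of $UQU^\top$ gives

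$$\det S(x)=\hat x^\top\operatorname{adj}(Q)\,\hat x=n(x)^2/(\det T)^2 .$$

Hence $n^2>0$, and $(T,\chi)$ defines a model distance.

Consider a linear function with coefficient vector $e$ on the model space. At a point where it vanishes, its squared gradient norm is $e^\top Ee$. For $\chi=\pm1$ this holds because its ambient gradient $Ee$ is tangent there, and for $\chi=0$ it is immediate.

Take $e=T^{-\top}(-\xi^\top x,\ \xi^\top)^\top$, so that $e^\top Ee=\xi^\top S(x)\xi$. The function pulls back under $\pi$ to $x'\mapsto\xi^\top(x'-x)/n(x')$, whose differential at $x$ is $\xi/n(x)$. Therefore $G_\delta^{-1}=n^2S$, which proves the claim. ∎

**Lemma 3 (Three-point interpolation).** *Let $S$ be a symmetric matrix field on the closure of $\mathbb B(o,R)$. Suppose $|\xi^\top(S(x)-S(x'))\xi|\le\eta$ for all $x,x'$ and all unit $\xi\perp x-x'$. Then some $S_0\in\mathcal S$ satisfies $\|S-S_0\|\le C_0\eta$ on $\mathbb B(o,R/10)$, where $C_0$ is an absolute constant.*

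*Proof.* Take $o=0$ and $R=1$. Write $v\odot b=vb^\top+bv^\top$, and note that $\|v\odot b\|\ge|v||b|$.

Let $v_1,v_2,v_3$ have lengths in $[\frac12,2]$ and span lines at pairwise angles of at least $45^\circ$. Let $\Pi_i$ be the orthogonal projection onto $v_i^\perp$. Call a symmetric matrix $Z$ *small on* $v_i^\perp$ if $\|\Pi_iZ\Pi_i\|=O(\eta)$. We use three facts.

1. If $Z$ is small on $v_1^\perp$, then $Z=v_1\odot b+O(\eta)$ for some $b$, because $Z-\Pi_1Z\Pi_1$ has the form $v_1\odot b$.
2. If $Z$ is also small on $v_2^\perp$, then $|\Pi_2v_1||\Pi_2b|=O(\eta)$. Hence $Z=\tau\,v_1\odot v_2+O(\eta)$ for some scalar $\tau$.
3. If $Z$ is also small on $v_3^\perp$, then $|\tau||\Pi_3v_1||\Pi_3v_2|=O(\eta)$. Hence $Z=O(\eta)$.

Let $x_1,x_2,x_3$ be unit vectors summing to zero, so that they form an equilateral triangle. Subtracting a member of $\mathcal S$ from $S$ preserves the hypothesis. First subtract the constant $S(x_1)$. By fact 1, we can then subtract some $(x-x_1)\odot b$ to make the field $O(\eta)$ at $x_2$. By fact 2, we can then subtract some $\tau(x-x_1)\odot(x-x_2)$ to make it $O(\eta)$ at $x_3$. Each correction vanishes at the earlier points.

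For $|x|<1/10$, the remaining field at $x$ is now small on all three hyperplanes $(x-x_i)^\perp$. The vectors $x-x_i$ meet the length and angle conditions, so fact 3 applies. ∎

### A.3 Proof of Proposition 1 and Corollary 1

Clearly (a) implies (b). Steps 1–4 show that (b) implies (c), and Step 5 shows that (c) implies (a).

**Step 1: Removing the noise.** Fix $x$. Put $J=\operatorname{diag}(1,G(x))$ and $W=(J+N(x))^{-1}J$, with blocks indexed by $0$ for the value and $1$ for the gradient. The regression coefficients of $h(x')$ on the observation at $x$ are $W(\rho,w^\top)^\top$. For $x'=x+tu$, exactness says that

$$\rho\,W_{10}+W_{11}w\in\mathbb Ru .$$

As $t\to0$, we have $\rho\to1$ and $w=tu+o(t)$. Thus $W_{10}\in\mathbb Ru$ for every $u\neq0$, so $W_{10}=0$. Dividing by $t$ then gives $W_{11}u\in\mathbb Ru$ for every $u$. Hence $W_{11}=\mu I$, and $\mu\ne0$ because $W$ is invertible.

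The symmetric matrix $N=J(W^{-1}-I)$ now has lower left block zero and lower right block $(\mu^{-1}-1)G$. So the noise is matched. Moreover, $w$ is parallel to $v=x'-x$. Applying this at both endpoints gives

$$\nabla_x\rho=\lambda\,G(x)v,\qquad\nabla_{x'}\rho=-\lambda'G(x')v,\tag{4}$$

where $\lambda=\lambda(x,x')=v^\top\nabla_x\rho/|v|_x^2$ and $\lambda'=\lambda(x',x)$. Since $\nabla_x\rho=\langle\nabla h(x),h(x')\rangle$, the function $\lambda$ is $C^1$ in its second argument off the diagonal.

**Step 2: The gradient cross-covariance.** Let $B(x,x')=\operatorname{Cov}(\nabla h(x),\nabla h(x'))$. Differentiate the first equation of (4) in $x'$ and the second in $x$. For some vectors $b,b'$, this gives

$$B=G(x)(\lambda I+vb^\top)=(\lambda'I+b'v^\top)G(x').\tag{5}$$

Evaluating $\xi^\top G(x)^{-1}BG(x')^{-1}\xi$ with both expressions yields

$$\lambda\,\xi^\top G(x')^{-1}\xi=\lambda'\,\xi^\top G(x)^{-1}\xi\qquad\text{for }\xi\perp v.\tag{6}$$

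Also, $\det B=\det G(x)\,\lambda^{d-1}(\lambda+b^\top v)$ and $v^\top Bv=|v|_x^2(\lambda+b^\top v)$. When $v^\top Bv\ne0$, computing their ratio from both expressions in (5) yields

$$\frac{\lambda^{d-1}\det G(x)}{|v|_x^2}=\frac{\lambda'^{\,d-1}\det G(x')}{|v|_{x'}^2}.\tag{7}$$

**Step 3: Equal slopes at nearby endpoints.** Fix $o\in\mathcal D$. We show that for distinct $x,x'$ near $o$,

$$\lambda|v|_x=\lambda'|v|_{x'}.\tag{8}$$

By continuity, choose $R,c_0>0$ such that $u^\top B(x,x')u\ge c_0^2|u|^2$ for all $u$ and all $x,x'\in\mathbb B(o,2R)\subset\mathcal D$. Integrating along segments in this ball gives

$$\lambda|v|_x^2=\langle\partial_vh(x),h(x')-h(x)\rangle>0,\qquad\Delta(x,x'):=\|h(x)-h(x')\|\ge c_0|v|.$$

Since $\Delta^2=2-2\rho$, equation (4) shows that $\Delta(\cdot,z)$ has positive derivative along rays from $z$ in this ball.

For $z\in\mathbb B(o,R)$, $0<s<c_0R$, and a unit vector $\theta$, let $P(s,\theta)$ be the unique point of $z+(0,R)\theta$ with $\Delta(P,z)=s$. By the implicit function theorem, $P$ is $C^1$ in $(s,\theta)$. Any $\theta$-derivative $\dot P$ is tangent to a level set of $\rho(\cdot,z)$, so (4) gives $\theta^\top G(P)\dot P=0$.

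The points $P(s,\theta)$ and $P(s',\theta)$ differ by a multiple of $\theta$. By (4) again, their correlation has zero $\theta$-derivative. The unit sphere is connected, so $\Delta(P(s,\theta),P(s',\theta))$ does not depend on $\theta$. Dividing by $|s-s'|$ and letting $s'\to s$ shows that the speed $|\partial_sP|_P$ does not depend on $\theta$ either.

The $G$-length of the segment from $z$ to $P(s,\theta)$ is therefore a $C^1$ function $\Psi_z(s)$ of $s$ alone. Differentiating $\Delta(P,z)^2=s^2$ in $s$ gives

$$\lambda(x,z)\,|x-z|_x=s/\Psi_z'(s)\qquad\text{for }x=P(s,\theta).\tag{9}$$

It remains to show that $\Psi_z$ does not depend on $z$. Length is symmetric, so $\Psi_z(s)=\Psi_x(s)$ whenever $x,z\in\mathbb B(o,R)$ and $\Delta(x,z)=s$.

Fix $s<c_0R/4$ and $z\in\mathbb B(o,R/2)$. Let $z'=z+\tau\theta_0$, where $\theta_0$ is a unit vector and $\tau\in(0,R/4)$ is small enough that $\Delta(z,z')<s$. By monotonicity along rays,

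$$\Delta(P(s,\theta_0),z')<s<\Delta(P(s,-\theta_0),z').$$

Hence some $x=P(s,\theta)\in\mathbb B(o,R)$ has $\Delta(x,z')=s$, and so $\Psi_z(s)=\Psi_x(s)=\Psi_{z'}(s)$. Thus $\Psi_z(s)$ is locally constant in $z$, and therefore constant on $\mathbb B(o,R/2)$. The right side of (9) is now symmetric in $x$ and $z$ near $o$, which proves (8).

**Step 4: Identifying the geometry.** Define

$$\omega=(\det G)^{-1/(d+1)},\qquad S=G^{-1}/\omega .$$

Then $\det S=\omega$ and $G=S^{-1}/\det S$. For pairs near any point $o$, we claim that

$$\omega(x)|v|_x=\omega(x')|v|_{x'},\qquad\xi^\top S(x)\xi=\xi^\top S(x')\xi\quad\text{for }\xi\perp v.\tag{10}$$

The first identity follows on dividing (7) by the $(d-1)$th power of (8). Together with (8), it gives $\lambda\,\omega(x')=\lambda'\omega(x)>0$. Substituting this into (6) gives the second.

Each identity says that a quantity is locally constant along lines with direction $v$. By convexity, (10) therefore holds for all pairs in $\mathcal D$. Equation (6) also holds for all pairs, so it now gives $\lambda\,\omega(x')=\lambda'\omega(x)$ for all pairs. With the first identity in (10), this proves (8) for all pairs.

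By Lemma 3 with $\eta=0$, the field $S$ agrees locally with members of $\mathcal S$. These are polynomials and $\mathcal D$ is connected, so $S\in\mathcal S$. By Lemma 2, $G$ is a constant multiple of some $G_\delta$. Comparing (4) with (1) and using (8), we find that $\nabla_x\rho$ and $\nabla_{x'}\rho$ are the same multiple of $\nabla_x\delta$ and $\nabla_{x'}\delta$. Hence $\rho$ is radial.

**Step 5: Sufficiency.** Assume (c). By (1), $\nabla_x\rho(x,x+tu)$ is a multiple of $G_\delta(x)u$. Dividing by $t$ and letting $t\to0$ shows that $G(x)u$ is parallel to $G_\delta(x)u$. Thus (4) holds.

Let $V$ be the column space of $D$, and let $\nu$ be $G(x_j)$-orthogonal to $V$. By (4), $\nu^\top\nabla h(x_j)$ is uncorrelated with $h$ on $(x_\star+V)\cap\mathcal D$. It is therefore also uncorrelated with the derivatives of $h$ along $V$ on that set. Matching makes the error in $\nu^\top g_j$ uncorrelated with the errors in $y_c$ and $q_c$.

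The variables $\nu^\top g_j$, over all such $j$ and $\nu$, are thus jointly independent of $(h(x_\star),y_c,q_c)$. Together with $q_c$ they determine $g_c$, which proves (a). ∎

**Proof of Corollary 1.** If $\chi\le0$, the affine function $\zeta_0$ has no zero on $\mathbb R^d$ and is therefore constant. Then $\zeta$ is an invertible affine function of $x$, so it is unbounded, which excludes $\chi=-1$. For $\chi=0$, the image $\pi(\mathbb R^d)$ is the whole plane, and radiality is equivalent to (2). For $\chi=1$, the image is an open hemisphere, and radiality is equivalent to (3) with $M=T^\top T$. ∎

### A.4 Proof of Proposition 2

Write $\mathbb E[h(x_\star)\mid y_c,g_c]=\sum_j(b_jy_j+w_j^\top g_j)$. The coefficients are unique and continuous in the configuration. Exactness means that every $w_j$ lies in the column space of $D$. By continuity, this holds at every affinely independent configuration.

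Now take distinct inputs on a line with direction $v$. For any $m$-dimensional subspace $V$ containing $v$, this configuration is a limit of affinely independent ones in $x_\star+V$. Hence $w_j\in V$. Since $m<d$, these subspaces intersect in $\mathbb Rv$. So the reduction is exact at all collinear configurations.

Fix such $x_1,\dots,x_m$. Put $Y_j=(y_j,v^\top g_j)^\top$, and write $\mathbb E[g_1\mid Y_1,\dots,Y_m]=\sum_jC_jY_j$. By exactness, the residual $g_1-\sum_jC_jY_j$ is uncorrelated with $h(x_\star)$ for every target on the line. By continuity, this includes the inputs $x_j$ themselves. Let $\Pi$ be the orthogonal projection onto the closed span of $h$ on the line. Then

$$\Pi\,\nabla h(x_1)=\sum_{j=1}^mC_j\big(h(x_j),\partial_vh(x_j)\big)^\top .$$

The left side does not depend on $x_2,\dots,x_m$. Comparing two disjoint choices of these inputs and using linear independence gives $C_j=0$ for $j\ge2$. Thus $g_1-C_1Y_1$ is uncorrelated with both $Y_1$ and $h(x_\star)$. This is exactness for $m=1$, and Proposition 1 applies. ∎

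### A.5 Proof of Proposition 3

All implied constants depend only on $K$ and $L$. Put $\eta=\varepsilon^{1-2/K}$. We may assume that $\varepsilon$ is below a small constant, since otherwise $\phi=0$ suffices. Define

$$\Gamma(u,v)=G^{-1}\langle\nabla h,\partial_u\partial_vh\rangle\in\mathbb R^d,$$

and let $\Gamma_v$ be the matrix of $u\mapsto\Gamma(u,v)$. With $S$ as in A.3, the eigenvalues of $G$ lie in $[L^{-2},L^2]$ and those of $S$ lie in $[L^{-4},L^4]$.

**Step 1: Lines are nearly geodesics.** Fix $|x|\le\frac12$ and orthonormal vectors $v,\xi$. For $|t|\le\frac12$, let

$$\varphi(t)=\xi^\top w(x,x+tv)=\langle\xi^\top G(x)^{-1}\nabla h(x),\,h(x+tv)\rangle .$$

Lemma 1 gives $|\varphi|\le L\varepsilon$, and Cauchy–Schwarz gives $|\varphi^{(K)}|\le L^2$. The Taylor polynomial of degree $K-1$ at $0$ is therefore $O(\varepsilon)$ on $|t|\le\varepsilon^{1/K}$. Rescaling this interval and using equivalence of norms on such polynomials gives

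$$\xi^\top\Gamma(v,v)=\varphi''(0)=O(\eta).\tag{11}$$

For $\varepsilon=0$, this is immediate.

**Step 2: The second identity in (10) nearly holds.** Polarizing (11) gives $\xi^\top\Gamma_vu=O(\eta)$ for every unit $u\perp\xi$. Next apply (11), after normalization, to $(\xi-v)^\top\Gamma(v+\xi,v+\xi)$ and to $(\xi+v)^\top\Gamma(v-\xi,v-\xi)$. Subtracting these and using $v^\top\Gamma(\xi,\xi)=O(\eta)$ gives

$$\xi^\top\Gamma_v\xi=\tfrac12v^\top\Gamma_vv+O(\eta).$$

Summing over an orthonormal basis of $v^\perp$ gives $\operatorname{tr}\Gamma_v=\frac{d+1}2v^\top\Gamma_vv+O(d\eta)$. Hence, in Euclidean norm,

$$\xi^\top\Gamma_v=\frac{\operatorname{tr}\Gamma_v}{d+1}\,\xi^\top+O(\eta).$$

Since $\partial_vG=G\Gamma_v+\Gamma_v^\top G$, we have

$$\partial_vS=\frac{2\operatorname{tr}\Gamma_v}{d+1}S-\Gamma_vS-S\Gamma_v^\top .$$

It follows that $\xi^\top(\partial_vS)\xi=O(\eta)$. Integrating along segments and applying Lemma 3, we obtain $S_0\in\mathcal S$ with $\|S-S_0\|=O(\eta)$ on $\Omega=\mathbb B(0,1/20)$.

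**Step 3: The model distance.** For small $\eta$, the eigenvalues of $S_0$ on $\Omega$ lie in $[L^{-4}/2,2L^4]$. By Lemma 2,

$$G_0(x)=\frac{\det S_0(0)}{\det S_0(x)}\,S_0(x)^{-1}$$

is the metric tensor of a constant multiple $\delta_0$ of a model distance.

The difference $S_0(x)-S_0(0)$ has rank at most two, so at most two eigenvalues of $S_0(0)^{-1}S_0(x)$ differ from one. The determinant ratio is therefore bounded above and below independently of $d$. Thus the eigenvalues of $G_0$ are of order one, and $\delta_0(x,x')$ is of order $|x-x'|$.

Let $v=x'-x$. By Lemma 1, $\nabla_x\rho=\lambda G(x)v+O(\varepsilon)$ for some $\lambda$ with $|\lambda v|_x\le1$. Also, $G=S^{-1}/\omega=S_0^{-1}/\omega+O(\eta)$. Hence, on $\Omega$,

$$\operatorname{dist}\big(\nabla_x\rho(x,x'),\ \mathbb R\,G_0(x)v\big)=O(\eta).\tag{12}$$

**Step 4: Comparing pairs at equal distance.** A $\delta_0$-sphere in $\Omega$ with center $z$ and radius $s$ has the form $\{z+R(\theta)\theta:|\theta|=1\}$, with $R=O(s)$. Let $\theta$ traverse a great circle at unit speed. By (1), the velocity $\dot R\theta+R\dot\theta$ is $G_0$-orthogonal to $\theta$, so $\dot R=O(s)$. Any two points of the sphere are thus joined within it by a path of Euclidean length $O(s)$. By (12), $\rho(\cdot,z)$ varies by $O(\eta s)$ over the sphere.

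Let $(x,x')$ and $(z,z')$ be pairs in $\mathbb B(0,r_0)$ at the same $\delta_0$-distance $s>0$. There is a chain $x=p_0,\dots,p_l=z$ with consecutive distances $s$ and $l\le\delta_0(x,z)/s+2$. To build it, step along the segment until the remaining distance is less than $s$. Then pass through a point at distance $s$ from both the current point and $z$, which exists by the intermediate value theorem. For $r_0$ small, the spheres of radius $s$ about all these points lie in $\Omega$.

In the sequence $x',p_0,\dots,p_l,z'$, each $p_i$ has both of its neighbors on its sphere of radius $s$. Since $\rho$ is symmetric,

$$|\rho(x,x')-\rho(z,z')|=O\big((l+1)\eta s\big)=O(\eta).$$

For each distance, define $\phi$ as the value of $\rho$ at one pair in $\mathbb B(0,r_0)$ at that distance. ∎

### A.6 Proof of Proposition 4

Let $V$ be the span of the differences $z_j-z_\star$. The enlarged reduction keeps exactly the derivatives tangent to the set $\{z\in z_\star+V\}$. This description is unchanged by a $C^1$ change of coordinates $(t,z)\mapsto(u,z)$. Clearly (a) implies (b).

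**(c) implies (a).** Work in the coordinates $(u,z)$. For $z\ne z'$, equation (1) makes $\nabla_z\rho(x,x')$ a multiple of $G_\delta(z)(z'-z)$. Letting $z'\to z$ from two independent directions shows that it vanishes at $z=z'$. So if $\nu$ is $G_\delta(z_j)$-orthogonal to $V$, then $\nu^\top\nabla_zh(x_j)$ is uncorrelated with $h$ on $\{z\in z_\star+V\}$. The argument in Step 5 of A.3 gives (a).

**(b) implies (c).** Let $X_i$ be the component of $\partial/\partial z^{(i)}$ that is $G$-orthogonal to all $t$-directions. These vector fields are $C^1$ because $G$ is $C^1$. Write $Xh=(X_ih)_i$ and $H=\operatorname{Cov}(Xh)$. At a single input, the three blocks $h$, $\nabla_th$, and $Xh$ are independent. As in Lemma 1, condition (b) says that

$$\langle Xh(x),h(x')\rangle\in\mathbb R\,H(x)(z'-z).\tag{13}$$

In particular, the left side vanishes when $z=z'$.

For a pair with $z=z'$, put $B_{ij}=\langle X_ih(x),X_jh(x')\rangle$. Differentiating (13) in $x'$ along $\sum_je_jX_j$ shows that $Be$ is a multiple of $H(x)e$ for every $e$. Thus $B$ is a multiple of $H(x)$, and in particular it is symmetric. Exchanging the two points shows that $B$ is also a multiple of $H(x')$. Near $o$ we have $B\neq0$, so $H(x)$ and $H(x')$ are proportional whenever $z=z'$.

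Now move $x$ and $x'$ simultaneously along $X_j$, which preserves $z=z'$. Differentiating $\langle X_ih(x),h(x')\rangle=0$ gives $\langle X_jX_ih(x),h(x')\rangle=-B_{ij}$. By the symmetry of $B$,

$$\langle[X_i,X_j]h(x),\,h(x')\rangle=0\qquad\text{whenever }z'=z .$$

The bracket has no $z$-component, so we may differentiate in $x'$ along it at $x'=x$. This gives $\|[X_i,X_j]h(x)\|^2=0$, and hence $[X_i,X_j]=0$.

By the Frobenius theorem for commuting $C^1$ vector fields, there are $C^1$ coordinates $(u,z)$ on a product of balls around $o$ in which $X_i=\partial/\partial z^{(i)}$. For one fixed $u_0$, the process $z\mapsto h(u_0,z)$ satisfies (4), by (13). By A.3, its metric $H_0$ satisfies (10) and is a constant multiple of some $G_\delta$.

Fix any $u,u'$, and put $F(z,z')=\rho((u,z),(u',z'))$ and $v=z'-z\neq0$. By (13) and the proportionality above,

$$\nabla_zF=\lambda H_0(z)v,\qquad\nabla_{z'}F=-\lambda'H_0(z')v$$

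for some scalars $\lambda,\lambda'$. The derivation of (6) used only these two equations, so (6) holds with $H_0$ in place of $G$. As in Step 4 of A.3, equations (6) and (10) give (8). Hence $dF$ is a multiple of $d\delta$ off the diagonal. On the diagonal both gradients vanish, so $F(z,z)$ is constant.

Finally, restrict $z$ and $z'$ to a small $\delta$-ball. The level sets of $\delta$ are then connected by Section 3.3, so $F$ is a function of $\delta(z,z')$ for each $(u,u')$. This is (c). ∎
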